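# The Price of the Restriction in the Restricted Lagrangean Bound for the Metric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted Lagrangean bound of Balas and Christofides for the traveling salesman problem (TSP) admits only multipliers under which a given optimal assignment stays optimal. We ask how much this restriction can cost when the multipliers are chosen optimally and the costs obey the triangle inequality. With the original inequalities, the worst ratio of the optimal tour to the bound on $n$ cities is $\Theta(1)$ in the Euclidean plane, $\Theta(\sqrt{\log n})$ in three dimensions, $\Theta(n^{(d-3)/(2d-2)})$ in any fixed dimension $d\ge4$, and $\Theta(n)$ for general metrics. Adding every facet of the symmetric tour polytope, other than nonnegativity, changes none of these orders. By contrast, the corresponding facets of the asymmetric polytope reduce the ratio to $O(1)$ for all symmetric metrics and to $O(\log n)$ for asymmetric ones. For symmetric metrics we also give a polynomial bounding procedure that respects the restriction and has ratio at most 4.

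## 1. Outline of the Results

Let $N$ be a set of $n\ge5$ cities, joined by all arcs except loops. The costs are assumed *metric*: $c\ge0$ and $c_{ik}\le c_{ij}+c_{jk}$, with the convention $c_{ii}=0$. Distinct cities may be at distance zero. We write $x(F)$ for the sum of $x$ over an arc set $F$, $(S,S')$ for the set of arcs from $S$ to $S'$, and $v(P)$ for the value of a problem $P$.

The assignment problem AP minimizes $cx$ subject to $x\ge0$ and

$$\sum_j x_{ij}=\sum_j x_{ji}=1,\qquad i\in N. \tag{1}$$

Fix an optimal integer solution, with arc set $\bar A$. Let $T$ index a family of inequalities $a^tx\ge a_0^t$ valid for all tours. The restricted Lagrangean problem $RL(T)$ of Balas and Christofides [1] maximizes $\sum u_i+\sum v_j+\sum w_ta_0^t$ subject to $w\ge0$ and

$$u_i+v_j+\sum_{t\in T}w_ta^t_{ij}\le c_{ij},\quad\text{with equality for }(i,j)\in\bar A. \tag{2}$$

The equality requirement is the restriction. It spares one from solving AP again when the multipliers change.

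We consider three families. The first, $T_0$, is that of [1]:

$$x(S,N\setminus S)\ge1,\tag{3a}$$
$$x(S,S)\le|S|-1,\tag{3b}$$
$$x(S,S')+x(S',S)\ge1.\tag{3c}$$

Here $\emptyset\ne S\ne N$, and in the articulation point inequality (3c) the nonempty sets $S,S',\{k\}$ partition $N$.

Call a facet *nontrivial* if it is not defined by a nonnegativity constraint. The family $T_{\rm sym}$ consists of $T_0$ and all nontrivial facets of the symmetric tour polytope, written in the variables $y_{ij}=x_{ij}+x_{ji}$. The family $T_{\rm all}$ consists of all nontrivial facets of the asymmetric tour polytope. Nonnegativity constraints are excluded because multipliers on them would simply undo the restriction.

Without the restriction, $T_{\rm all}$ gives $v(TSP)$ and $T_0$ gives the Held–Karp bound. The latter is within a factor $3/2$ of $v(TSP)$ for symmetric metrics [12], and within a constant factor for all metrics [11]. We determine how much of this survives the restriction.

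(a) The worst value of $v(TSP)/v(RL(T))$ has the order shown in Table 1 (Sections 3, 4 and 6). Both the upper bounds and the examples hold for every choice of $\bar A$.

(b) For symmetric metrics, fewer than $2n$ explicit inequalities, with multipliers computable in polynomial time, give a ratio of at most 4 (Section 5).

(c) The lower bounds for $T_{\rm sym}$ persist when AP is replaced by the 2-matching problem, as proposed in [1] for symmetric costs (Section 7).

*Table 1. Worst ratio $v(TSP)/v(RL(T))$ on $n$ cities.*

| Costs | $T_0$ or $T_{\rm sym}$ | $T_{\rm all}$ |
|---|---|---|
| Euclidean, dimension 1 or 2 | $\Theta(1)$ | $\Theta(1)$ |
| Euclidean, dimension 3 | $\Theta(\sqrt{\log n})$ | $\Theta(1)$ |
| Euclidean, fixed dimension $d\ge4$ | $\Theta(n^{(d-3)/(2d-2)})$ | $\Theta(1)$ |
| Euclidean, unrestricted dimension | $\Theta(\sqrt n)$ | $\Theta(1)$ |
| Symmetric metric | $\Theta(n)$ | $\Theta(1)$ |
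| Arbitrary metric | $\Theta(n)$ | $O(\log n)$ |

Thus asymmetric facets are far stronger than symmetric ones even on symmetric costs. The constants we obtain in the last column are large, and we do not know whether its last entry is tight. The six bounding procedures of [1] produce feasible solutions of $RL(T_0)$. Our examples therefore apply to them, but our guarantees need not.

We know of no earlier determination of these ratios. Fischetti and Toth [4] compare the procedure of [1] with additive bounding. Goemans [6] compares classes of inequalities in the worst case, with no restriction on the multipliers. Naddef and Rinaldi [9] derive properties shared by all nontrivial symmetric facets. Our geometric picture is that of the control zones and moats of Jünger and Pulleyblank [8].

Linear programming duality gives the form of $RL(T)$ that we use.

**Proposition 1.** Let $X(T)$ be the set of $x$ satisfying (1), the inequalities of $T$, and $x_{ij}\ge0$ for $(i,j)\notin\bar A$. Then $v(RL(T))=\min\{cx: x\in X(T)\}$.

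*Proof.* The variables dual to the equations in (2) are free, and those dual to the inequalities are nonnegative. Both programs are feasible. ∥

So the restriction amounts to allowing negative values on the arcs of the optimal assignment.

## 2. Radii and Reduced Costs

For symmetric costs, the next statement is the duality between cycle covers and nonoverlapping balls [3, Theorem 4].

**Proposition 2.** There are radii $\rho_i\ge0$ and numbers $q_i$ such that $2\sum\rho_i=v(AP)$ and $c_{ij}\ge\rho_i+\rho_j+q_j-q_i$ for $i\ne j$. If $c$ is symmetric, one can take $q=0$.

*Proof.* Minimize cost over the nonnegative circulations with outflow at least 1 at every city. This network flow problem has an integer optimum. Shortcutting each of its components gives an assignment, so its value is $v(AP)$. Its dual provides $\rho\ge0$ and $q'$ with $2\sum\rho_i=v(AP)$ and $2\rho_i+q'_j-q'_i\le c_{ij}$. Put $q=q'-\rho$. In the symmetric case, average the inequalities for $(i,j)$ and $(j,i)$. ∥

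Replace $c_{ij}$ by $c_{ij}-q_j+q_i$. The costs remain metric, and $cx$ is unchanged on (1). Symmetric costs are not altered. Now

$$c_{ij}=\rho_i+\rho_j+\bar c_{ij},\qquad \bar c\ge0,\qquad \bar c=0\text{ on }\bar A.$$

If $x$ attains the minimum in Proposition 1, then

$$\Gamma:=v(RL)-v(AP)=\sum\bar c_{ij}x_{ij},\qquad\text{and } x_{ij}\ge0\text{ whenever }\bar c_{ij}>0. \tag{4}$$

**Proposition 3.** If the points of $X(T)$ satisfy (3a), then $c_{ij}\le v(RL(T))$ for all $i,j$. In particular, $v(TSP)\le n\,v(RL(T))$.

*Proof.* Let $\ell(k)$ be the $\bar c$-distance from $i$ to $k$. Apply (3a) to $\{k:\ell(k)\le r\}$ and integrate over $0\le r<\ell(j)$. An arc $e$ leaves this set only if $\bar c_e>0$, and only for values of $r$ of measure at most $\bar c_e$. Hence $\ell(j)\le\Gamma$. A shortest simple path from $i$ to $j$ therefore has $c$-length at most $\Gamma+2\sum\rho_k=v(RL)$. ∥

For symmetric costs, a *$t$-component* is a component of the graph of edges of cost at most $t$. Let $\kappa(t)$ be their number. A minimum spanning tree has length $\int_0^\infty(\kappa(t)-1)\,dt$, so

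$$v(TSP)\le2\int_0^\infty(\kappa(t)-1)\,dt. \tag{5}$$

## 3. The Weakness of the Symmetric Facets

### 3.1. A point that violates only one facet

Define an edge vector $y^*$ by

$$y^*_{12}=4-n,\qquad y^*_{1i}=y^*_{2i}=1\quad(i\ge3),\qquad y^*_{ij}=0\quad(i,j\ge3).$$

It has degree 2 at every city.

**Proposition 4.** The vector $y^*$ satisfies every valid inequality for the symmetric tour polytope that is tight at some tour through the edge $\{1,2\}$. Hence it satisfies every facet inequality except $y_{12}\ge0$.

*Proof.* Label the cities so that the tight tour is $H=(1,2,\dots,n)$. For $3\le i\le n-1$, let $H_i$ be the tour obtained by replacing $\{1,2\},\{i,i+1\}$ with $\{1,i\},\{2,i+1\}$. As incidence vectors,

$$y^*=H+\sum_{i=3}^{n-1}(H_i-H).$$

The slack of the inequality at $y^*$ is thus the sum of its slacks at the $H_i$, which is nonnegative. Finally, a facet containing no tour through $\{1,2\}$ lies in the proper face $y_{12}=0$, and so equals it. ∥

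Put $x^*_{ij}=x^*_{ji}=y^*_{ij}/2$. For every $S$, some tour through $\{1,2\}$ has exactly two edges between $S$ and $N\setminus S$. Hence $x^*$ satisfies (3a). Given (1), (3b) is equivalent to (3a), and (3c) is a sum of two inequalities (3b) [1, Proposition 4]. Therefore $x^*\in X(T_{\rm sym})$ whenever $\bar A$ contains $(1,2)$ and $(2,1)$.

### 3.2. Examples

Let $c_{12}=2$. Spread the remaining cities as evenly as possible over $m=\Theta(n)$ distinct *sites*, with at least three cities at each. Each site $z$ will be at distance $1+\theta_z$ from both 1 and 2, where $\theta_z>0$.

The circuit on $\{1,2\}$ and one circuit at each site form an assignment of cost 4. The radii $\rho_1=\rho_2=1$, with all others zero, prove it optimal. Since $\theta_z>0$, every optimal assignment contains $(1,2)$ and $(2,1)$. Consequently

$$v(RL(T_{\rm sym}))\le cx^*=4+O\Big(\sum_z\theta_z\Big). \tag{6}$$

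In each example $\sum\theta_z=O(1)$. We bound $v(TSP)$ by noting that a tour must leave every site.

*Example 1.* Take $\theta_z=1/n$, and put distinct sites at distance 2. This is a symmetric metric with $v(TSP)\ge m$.

In the Euclidean examples, cities 1 and 2 are opposite unit vectors, and the sites are nonzero points of the orthogonal hyperplane. Then $\theta_z=\sqrt{1+|z|^2}-1\le|z|^2/2$.

*Example 2.* In unrestricted dimension, take $m$ orthogonal vectors of length $m^{-1/2}$. Then $v(TSP)\ge\sqrt m$.

*Example 3.* In fixed dimension $d\ge4$, take $m=b^{d-1}$ and the grid $m^{-1/2}b^{-1}\{1,\dots,b\}^{d-1}$. Then $\sum|z|^2\le d-1$ and $v(TSP)\ge m^{1/2}/b=m^{(d-3)/(2d-2)}$.

*Example 4.* In dimension 3, use $J=\Theta(\log n)$ levels. Level $j$, for $1\le j\le J$, consists of the $4^j$ sites

$$J^{-1/2}4^{-j}(a,b),\qquad a,b\text{ integers},\quad 2^j\le a,b<2^{j+1}.$$

Each level contributes at most $8/J$ to $\sum|z|^2$. A site of level $j$ is at least $J^{-1/2}4^{-j-1}$ away from every other site. Hence $v(TSP)\ge\sqrt J/4$.

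This proves the lower bounds in Table 1.

## 4. The Strength of the Articulation Point Inequalities

The examples hide many cities in the wedge between two touching balls. We now show that such wedges are the only source of an unbounded ratio for symmetric costs.

### 4.1. A bound for symmetric metrics

For $i\ne k$ put $\delta_k(i)=c_{ik}-\rho_k$, so that $\bar c_{ik}=\delta_k(i)-\rho_i$. Fix $0<\epsilon\le1/96$. At scale $t>0$, write $s=\epsilon t$.

Call $k$ *big* if $\rho_k>t/4$; then $\rho_k>24s$. Call $i$ *wedged* if $\delta_k(i)\le6s$ for two different big cities $k\ne i$. Let $\nu(t)$ be the largest number of wedged cities at pairwise distances greater than $t$.

**Proposition 5.** For symmetric metric costs,

$$v(TSP)\le\frac{36}{\epsilon}\,v(RL(T_0))+2\int_0^\infty\nu(t)\,dt.$$

*Proof.* Let $x$ attain the minimum over $X(T_0)$. For a city $i$ and $r\ge0$, define

$$\delta(i,r)=\min\{\delta_k(i):k\ne i,\ \rho_k>4\max(\delta_k(i),r)\},$$
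$$I(i,r)=\{t:|\delta(i,r)-2\epsilon t|\le4r\},$$

where an empty minimum is infinite. The set $I(i,r)$ has measure at most $4r/\epsilon$.

A city $i$ is *active* at scale $t$ if $t\in I(i,\rho_i)$. An arc $(i,j)$ is *active* if $\bar c_{ij}>0$ and either $\bar c_{ij}>s$ or $t\in I(i,\bar c_{ij})\cup I(j,\bar c_{ij})$. The scales at which it is active have measure at most $9\bar c_{ij}/\epsilon$.

A $t$-component is *ordinary* if it has no wedged city and all its radii are at most $s$. We claim that every ordinary component $S$, with at most one exception, contains an active city or meets active arcs of total $x$-weight at least 1. We use the observation

$$i\in S,\ \delta_l(i)\le6s\quad\Longrightarrow\quad l\text{ is big or }l\in S, \tag{7}$$

which holds because $t/4+6s\le t$.

Suppose first that $\delta_k(i)>2s$ for all $i\in S$ and all big $k$. By (7), every arc leaving $S$ has $\bar c>s$. The claim follows from (3a), unless $S=N$.

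Otherwise fix a big city $k$, necessarily outside $S$, for which

$$S_k=\{i\in S:\delta_k(i)\le2s\}$$

is nonempty. Put $S'=N\setminus(S_k\cup\{k\})$. If $S'$ is empty, then $S$ is the only ordinary component and is the exception. If not, (3c) gives weight at least 1 to the arcs between $S_k$ and $S'$. It suffices to show that these arcs are all active, or that $S$ has an active city.

An arc between $i\in S_k$ and $l\in S'\setminus S$ is active. Indeed $\delta_l(i)>6s$, by (7) and because $i$ is not wedged.

To treat the arcs inside $S$, say that $p\in S$ *straddles* if $|\delta_k(p)-2s|\le4\rho_p$. We need the following fact.

(∗) *If $i\in S$, $0\le r\le s$ and $|\delta_k(i)-2s|\le4r$, then $t\in I(i,r)$ or some city of radius greater than $4r$ straddles.*

To prove it, note that $\delta_k(i)\le6s$ and $\rho_k>24s$, so $k$ takes part in the minimum defining $\delta(i,r)$. Let $l$ attain that minimum. If $l=k$, then $t\in I(i,r)$. Otherwise $\delta_l(i)\le 6s$ and $l$ is not big, since $i$ is not wedged. So $l\in S$ by (7). Moreover $c_{il}<5\rho_l/4$ and $4r<\rho_l$. Hence

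$$|\delta_k(l)-2s|\le c_{il}+4r<4\rho_l,$$

and $l$ straddles. This proves (∗).

If some city straddles, apply (∗) to a straddling city $p$ of largest radius, with $r=\rho_p$. It shows that $p$ is active.

If no city straddles, take $i\in S_k$ and $j\in S\setminus S_k$. Since $\delta_k(i)\le2s<\delta_k(j)$, both values are within $c_{ij}$ of $2s$. Thus $c_{ij}>4\max(\rho_i,\rho_j)$, and so $\bar c_{ij}>c_{ij}/2>0$. Either $\bar c_{ij}>s$, or (∗) gives $t\in I(i,\bar c_{ij})$. In both cases the arcs between $i$ and $j$ are active. The claim is proved.

An arc meets at most two components, so

$$\kappa(t)-1\le\nu(t)+|\{i:\rho_i>\epsilon t\}|+|\{\text{active cities}\}|+2x(\text{active arcs}).$$

By (4), the last three terms have total integral at most $(5\sum\rho_i+18\Gamma)/\epsilon\le18\,v(RL)/\epsilon$. Now use (5). ∥

### 4.2. Counting wedged cities

Put

$$\psi_d(n)=\int_0^1\min\{n,\tau^{-(d-1)/2}\}\,d\tau\ \ge1.$$

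This is at most 2 for $d\le2$, equals $1+\ln n$ for $d=3$, and is $O(n^{(d-3)/(d-1)})$ for $d\ge4$.

**Proposition 6.** For Euclidean costs in dimension $d$, $v(TSP)\le K_d\sqrt{\psi_d(n)}\,v(RL(T_0))$, where $K_d$ depends only on $d$. In unrestricted dimension the ratio is $O(\sqrt n)$.

*Proof.* Let the point $z$ be wedged by $k$ and $l$, with $\rho_k\ge\rho_l$. Put the origin at $l$, and let $e$ be the unit vector towards $k$. Since $c_{kl}\ge\rho_k+\rho_l$,

$$\rho_l-6s\le\langle z,e\rangle\le|z|\le\rho_l+6s.$$

Thus $z$ lies in a cylinder of height $12s\le t/8$ and radius $\sqrt{24\epsilon t\rho_l}$. Points of this cylinder more than $t$ apart have projections on its base more than $t/2$ apart. A set of such points has at most one member if $t\ge384\epsilon\rho_l$. For smaller $t$, comparison of volumes bounds its size by $O_d((\epsilon\rho_l/t)^{(d-1)/2})$.

For given $l$ and $t$, there are at most $4^d$ possible partners $k$. Indeed, the ball of radius $\rho_k$ about each partner contains a ball of radius $\rho_l$ lying within distance $4\rho_l$ of $l$, and these balls do not overlap.

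The contribution of $l$ to $\nu(t)$ is also at most $n$, and vanishes for $t\ge4\rho_l$. Integrating,

$$\int_0^\infty\nu(t)\,dt=O_d\Big(\sum_l\rho_l\,(1+\epsilon\psi_d(n))\Big).$$

Take $\epsilon=1/(96\sqrt{\psi_d(n)})$ in Proposition 5.

In unrestricted dimension, let $\beta(t)$ be the number of big cities. For $t\ge384\epsilon\max\rho_l$ we have $\nu(t)\le\min\{n,\beta(t)^2\}\le\sqrt n\,\beta(t)$. Hence $\int\nu\le(384\epsilon n+4\sqrt n)\sum\rho_l$. Take $\epsilon=1/(96\sqrt n)$. ∥

Propositions 3 and 6 complete the middle column of Table 1.

## 5. A Stronger Bounding Procedure

A *layering* is a partition of $N$ into a set $Z$ and *classes* $U,C_1,\dots,C_m,L$. The $C_i$ are nonempty, while $Z,U,L$ may be empty. An arc with no end in $Z$ is *free* if it lies within a class, has its tail in $U$, or has its head in $L$. The other arcs with no end in $Z$ are *costly*, and form the set $D$.

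A path of free arcs meets at most one $C_i$. Deleting $Z$ and the costly arcs from a tour therefore shows that every tour satisfies

$$x(D)\ge m-|Z|\qquad(m\ge2). \tag{8}$$

For $U=L=\emptyset$ this is the counting argument behind Chvátal's toughness condition [2].

Let $c$ be symmetric. For $t>0$, define a layering by taking $Z(t)=\{i:\rho_i>t/2\}$ and $U=L=\emptyset$. Its $m(t)$ classes are the nonempty sets $S\setminus Z(t)$, where $S$ is a $t$-component. An arc $(i,j)$ can be costly only if $\rho_i+\rho_j\le t<c_{ij}$. Such $t$ have measure $\bar c_{ij}$, and there are none if $\bar c_{ij}=0$. Also

$$\kappa(t)\le m(t)+|Z(t)|,\qquad\int_0^\infty|Z(t)|\,dt=v(AP). \tag{9}$$

The layering changes at most $2n-1$ times as $t$ grows. On each interval where it is constant and $m(t)>\max\{1,|Z(t)|\}$, give (8) a multiplier equal to the length of the interval. With $u=v=\rho$, these multipliers satisfy (2). Let $B$ be the resulting bound.

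**Proposition 7.** For symmetric metric costs, $B\le v(TSP)\le4B$.

*Proof.* The first inequality holds because (8) is valid. By (9), $\kappa-1\le(m-|Z|)+2|Z|$ on the intervals used, and $\kappa-1\le2|Z|$ elsewhere. Hence

$$\int(\kappa-1)\le(B-v(AP))+2v(AP)\le2B.$$

Apply (5). ∥

Although these inequalities are symmetric, they do not follow from $T_{\rm sym}$ under the restriction: $x^*$ violates (8) for $Z=\{1,2\}$ and $m\ge3$.

## 6. The Asymmetric Facets

We show that $T_{\rm all}$ does imply an approximate form of (8). No individual facet has to be identified.

### 6.1. Two preliminary facts

**Proposition 8.** Suppose $ax\ge a_0$ is valid for tours, and every arc of $\bar A$ lies on a tour for which it is tight. Then it holds throughout $X(T_{\rm all})$.

*Proof.* The affine hull of the tours is given by (1) [7]. So the inequality is a nonnegative combination of facet inequalities, plus a combination of (1). Each facet with positive weight contains all the tight tours. It is therefore not the face $x_e=0$ for any $e\in\bar A$. All other facet inequalities hold on $X(T_{\rm all})$. ∥

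This applies to (3a), and hence (3b) holds on $X(T_{\rm all})$ as well. Define the *load* of city $i$ as $\sum_j(|x_{ij}|+|x_{ji}|)$.

**Proposition 9.** If $x\in X(T_{\rm all})$, at least $n/2$ cities have load at most 84.

*Proof.* Let $\Lambda=\sum_e\max\{-x_e,0\}$. By (1), $x_e\le1$ on $\bar A$, so $x(\bar A)\le n-\Lambda$.

Consider the valid inequality $x_{ij}+x_{jk}+x_{ki}+2x_{ji}\le2$ (see [7]). It is tight for tours containing the arc $(j,i)$, the path $k,i,j$, or the path $i,j,k$. Every arc lies on such a tour, so Proposition 8 applies. For $(i,j)\in\bar A$, choose $k\ne i,j$ with $(j,k),(k,i)\notin\bar A$, which is possible as $n\ge5$. We get $x_{ji}\le1-x_{ij}/2$. The arcs outside $\bar A$ whose reverses lie in $\bar A$ thus have total weight at most $n+\Lambda/2$.

Now mark the cities independently with probability $1/2$. Let $S$ consist of the marked cities whose successor in $\bar A$ is unmarked. Then $(S,S)$ contains no arc of $\bar A$ and no reverse of one. It contains each remaining arc with probability $1/16$. Since $x(S,S)\le|S|$ and $|S|$ has mean $n/4$, the remaining arcs have total weight at most $4n$.

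Adding up, $n\le(n-\Lambda)+(n+\Lambda/2)+4n$. So $\Lambda\le10n$, and the loads sum to $2(n+2\Lambda)\le42n$. ∥

### 6.2. Recovering the layering inequalities

**Proposition 10.** There is an absolute constant $K$ such that, for every $x\in X(T_{\rm all})$ and every layering with $D\cap\bar A=\emptyset$,

$$m\le K\,(x(D)+|Z|+1).$$

*Proof.* We construct an inequality to which Proposition 8 applies.

Note that $x\ge0$ on $D$. Moving at most three cities into $Z$ shrinks $D$ and lowers $m$ by at most 3. We may therefore assume $k:=|Z|\ge3$. We may also assume $m\ge52k$, since otherwise there is nothing to prove.

Let $E$ consist of the arcs of $\bar A$ that have an end in $Z$ or join different classes. An arc joining different classes is free, so it descends in the order $U$, $\bigcup C_i$, $L$. A subtour avoiding $Z$ has no such arc. Deleting $Z$ from the other subtours leaves at most $k$ paths, each with at most two such arcs. Hence $k\le|E|\le4k$. Let $n_e\le2$ be the number of ends of $e$ in $Z$.

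*The gadget and the blocks.* Choose $4|E|+k+2\le18k$ *gadget cities* of load at most 84, none an end of an arc of $E$. This is possible by Proposition 9, since $n/2\ge26k$. They lie outside $Z$. Name them

$$o;\qquad e^1,e^2,e^3\quad(e\in E);\qquad h_0,\dots,h_\ell\quad(\ell=|E|+k).$$

Assign the $\ell$ pairs $(h_{i-1},h_i)$ bijectively to the elements $f$ of $E\cup Z$, and write $(\alpha_f,\beta_f)$ for the pair of $f$. The triples will act as two-way switches, a device familiar from hamiltonicity reductions such as [10].

Call $C_i$ *good* if it has a city that is neither a gadget city nor an end of an arc of $E$. The number $r$ of good classes is at least $m-26k\ge3$. Group the classes into *blocks* $W_1,\dots,W_r$, with one good class in each. Put $U$ in $W_r$, and put $L$ and the remaining $C_i$ in $W_1$. Remove the gadget cities from the blocks.

*The coefficients.* Define $a$ as follows.

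(i) An arc between block cities has coefficient 0 if it lies within a block, starts in $W_r$, or ends in $W_1$. We call it a *zero arc*. An arc from $W_i$ to $W_{i+1}$ is a *step*, with coefficient 1.

(ii) Arcs with an end in $Z$ and no gadget end have coefficient 0. So do the arcs from $h_\ell$ to $W_1$ and from $W_r$ to $o$.

(iii) For $z\in Z$, the arcs $(\alpha_z,z)$ and $(z,\beta_z)$ have coefficient 0. The arc $(\alpha_z,\beta_z)$ is a *skip*, with coefficient 6.

(iv) For $e=(i,j)\in E$, consider the *forward path* $\alpha_e,e^1,e^2,e^3,\beta_e$ and the *backward path* $o,e^3,e^2,e^1,h_0$. The arc $(o,e^3)$ has coefficient $-6n_e$. The other arcs of both paths have coefficient 0, as do $(\alpha_e,i)$ and $(j,\beta_e)$.

(v) All other arcs are *forbidden*, with coefficient 19.

Free arcs between block cities are zero arcs. So every arc with a nonzero coefficient and no gadget end belongs to $D$.

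*Tours of value $r-1$.* For $e=(i,j)\in E$, construct a tour $H_e$ as follows. From $h_\ell$, visit $W_1,\dots,W_r$ in turn, omitting $i$ and $j$ and using any order within each block. Go to $o$, and take the backward path of $e$ to $h_0$. Then pass through the successive pairs $(\alpha_f,\beta_f)$:

- for $f=e$, use $\alpha_e,i,j,\beta_e$;
- for every other $f\in E$, use the forward path;
- for $f=z\in Z$, use $\alpha_z,z,\beta_z$, unless $z\in\{i,j\}$, in which case use the skip.

This tour has value $r-1$ and contains $e$.

An arc of $\bar A\setminus E$ with no gadget end lies within a block. It meets at most two other arcs of $\bar A$, so it is disjoint from some $e\in E$. It then lies on a suitably ordered $H_e$.

*No tour has smaller value.* Let a tour $H$ have $\eta$ steps, $\sigma$ skips and $\phi$ forbidden arcs. A triple not touched by a forbidden arc of $H$ must be traversed along its whole forward path or its whole backward path. At most one backward path is used.

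Consider the maximal subpaths of $H$ made of block cities and zero arcs. Each meets at most one of $W_2,\dots,W_{r-1}$, so there are at least $r-2$ of them. Each is followed by one of the following:

- a step or a forbidden arc, at most $\eta+\phi$ times;
- an arc into some $z\in Z$, at most $\sigma+\phi$ times, because $\alpha_z$ must then be left by a skip or a forbidden arc;
- an arc into $o$, at most once;
- an arc $(j,\beta_e)$ from (iv), at most $1+2\phi$ times, because the forward path of $e$ is then unused.

It follows that

$$\eta\ge r-4-\sigma-4\phi. \tag{10}$$

If $\phi\ge1$, then $aH\ge\eta+6\sigma+19\phi-12\ge r-1$.

Suppose $\phi=0$. Since $o$ has a successor, exactly one backward path is used, say that of $e=(i,j)$. This forces the arcs $(\alpha_e,i)$ and $(j,\beta_e)$. They in turn force the skip of each end of $e$ that lies in $Z$. Thus $\sigma\ge n_e$ and $aH=\eta+6(\sigma-n_e)$.

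If $\sigma>n_e$, then (10) gives $aH\ge r+1-n_e\ge r-1$.

If $\sigma=n_e$, then $H$ contains the two paths of $H_e$ that run from $o$ to $i$ and from $j$ to $h_\ell$. Together they cover $Z$ and all gadget cities. After $h_\ell$, the tour must reach $o$ before $j$, or it would close without visiting $o$. It therefore travels from $W_1$ to $W_r$ using only zero arcs and steps. Only steps raise the block index, so $aH=\eta\ge r-1$.

*Conclusion.* It remains to place on tight tours the arcs of $\bar A$ that have a gadget end. Take them one at a time, and lower each coefficient as far as the validity of $ax\ge r-1$ allows. The arc then lies on a tight tour, and tours that were tight stay tight.

Any arc can be brought into $H_e$ by relocating one city, which replaces at most three arcs. The original coefficients lie in $[-12,19]$, and coefficients only decrease. So none is lowered by more than 93, and all final coefficients have absolute value at most 105.

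Proposition 8 now gives

$$m-26k-1\le r-1\le ax\le19\,x(D)+105\cdot84\cdot18k.\qquad∥$$

### 6.3. The resulting ratios

**Proposition 11.** The ratio $v(TSP)/v(RL(T_{\rm all}))$ is $O(1)$ for symmetric metric costs, and $O(\log n)$ for all metric costs.

*Proof.* Let $x$ attain the minimum over $X(T_{\rm all})$. By Proposition 3, every cost is at most $v(RL)$.

For symmetric costs, apply Proposition 10 to the layerings of Section 5 and integrate over $0<t<v(RL)$. By (4) and (9),

$$\int(\kappa-1)\le K(\Gamma+v(AP)+v(RL))+v(AP).$$

The assertion follows from (5).

For general costs we use the repeated assignment method of Frieze, Galbiati and Maffioli [5]. One solves AP, keeps one city from each subtour, and repeats until one city is left. Shortcutting the union of the subtours gives

$$v(TSP)\le\log_2n\cdot\max_Rv(AP_R),$$

where $AP_R$ is the assignment problem on $R\subseteq N$, $|R|\ge2$. So it suffices to show that $v(AP_R)=O(v(RL))$.

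Apply Proposition 2 on $R$, obtaining $\rho'$ and $q'$. Put $\lambda_i=q'_i-\rho'_i$ and $\mu_i=q'_i+\rho'_i$. Then

$$\sum_{i\in R}(\mu_i-\lambda_i)=v(AP_R),\qquad \mu_{i'}-\lambda_i\le c_{ii'}\quad(i\ne i'). \tag{11}$$

Also $\mu_i-\lambda_i\le c_{ii'}+c_{i'i}$. Hence all the intervals $(\lambda_i,\mu_i)$ lie in one interval $J$ of length $2v(RL)$. For $j\in N$ define

$$F(j)=\min_{i\in R}(\lambda_i+c_{ij}),\qquad G(j)=\max_{i\in R}(\mu_i-c_{ji}).$$

Both functions increase by at most $c_{jk}$ along an arc $(j,k)$.

For $\tau\in J$ define a layering. Put $j$ in $Z$ if $\tau$ is within $\rho_j$ of $F(j)$ or of $G(j)$. Of the other cities, put $j$ in $U$ if $F(j)>\tau$, and in $L$ if both $F(j)$ and $G(j)$ are less than $\tau$.

Each remaining city $j$ satisfies $\lambda_i+c_{ij}<\tau<\mu_{i'}-c_{ji'}$ for some $i,i'\in R$. By (11) and the triangle inequality, any such $i$ and $i'$ coincide. This index is therefore unique, and it attains both $F(j)$ and $G(j)$. Put $j$ in $C_i$, and discard empty sets $C_i$.

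If $\lambda_i<\tau<\mu_i$, then $i\in C_i\cup Z$. Therefore

$$v(AP_R)\le\int_J(m+|Z|)\,d\tau,\qquad \int_J|Z|\,d\tau\le4\sum\rho_j=2v(AP). \tag{12}$$

A costly arc $(j,k)$ is of one of three kinds:

- it enters $U$, and $F(j)<\tau<F(k)$;
- it goes from $L$ to some $C_i$, and $G(j)<\tau<G(k)$;
- it goes from $C_i$ to $C_{i'}$ with $i\ne i'$, and $F(j)<\tau<G(k)$.

In each case the interval containing $\tau$ has length at most $c_{jk}$. For the third kind, this follows from (11):

$$G(k)-F(j)\le c_{ii'}-c_{ij}-c_{ki'}\le c_{jk}.$$

Since $j,k\notin Z$, the point $\tau$ is more than $\rho_j$ from the left end of the interval and more than $\rho_k$ from the right end. Hence $\bar c_{jk}>0$, and the arc is costly for values of $\tau$ of measure at most $3\bar c_{jk}$.

Thus $D\cap\bar A=\emptyset$ and $\int_Jx(D)\,d\tau\le3\Gamma$. Proposition 10 and (12) give

$$v(AP_R)\le K(3\Gamma+2v(AP)+2v(RL))+2v(AP)=O(v(RL)).\qquad∥$$

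## 7. The 2-Matching Version

For symmetric costs, let $\bar y$ be an optimal 2-matching, that is, a cheapest spanning union of disjoint undirected circuits. Attach multipliers $w\ge0$ to the inequalities $b^ty\ge b_0^t$ of $T_{\rm sym}$. The restriction now requires $\bar y$ to remain optimal for $c'=c-\sum w_tb^t$. The bound is $c'\bar y+\sum w_tb_0^t$.

**Proposition 12.** On Examples 1–4, every such bound is at most $cy^*=O(1)$. Hence the lower bounds in the middle column of Table 1 also hold for this version.

*Proof.* Let $\theta=\min\theta_z>0$. A 2-matching avoiding $\{1,2\}$ costs at least $4+4\theta$. A circuit through 1, 2 and a nearest site, together with one circuit at each other site, costs $4+2\theta$. So $\bar y$ contains $\{1,2\}$.

Orient the circuits of $\bar y$ so that 2 follows 1. For each of the $n-3$ arcs $(i,j)$ disjoint from $\{1,2\}$, replace $\{1,2\},\{i,j\}$ with $\{1,i\},\{2,j\}$. This gives a 2-matching $y^{ij}$, and

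$$y^*=\bar y+\sum(y^{ij}-\bar y).$$

The restriction therefore implies $c'\bar y\le c'y^*$. By Section 3.1, $b^ty^*\ge b^t_0$ for all $t$. Hence $c'\bar y+\sum w_tb_0^t\le cy^*$, and $cy^*=cx^*$ is bounded by (6). ∥

We claim no matching upper bounds for this version.
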